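\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{definite}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Distance Preservation by Stable Sparse Subspace Embedding:
A Counterexample and Short Proofs of the Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stable sparse subspace embedding (S-SSE) of Chen, Zhou and Ma is a random
projection from $\mathbb{R}^n$ to $\mathbb{R}^d$ with one nonzero entry per
column. Their main theorem asserts that $d=O(\epsilon^{-2}\log(1/\delta))$ rows
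preserve the length of any fixed vector up to $1\pm\epsilon$ with probability
above $1-\delta$. This assertion is false, so it has no proof at full strength:
a vector with two nonzero coordinates refutes it. We prove two corrected
theorems instead. If all vectors are allowed, then
$\min\{n,\epsilon^{-2}\delta^{-1}\}$ rows suffice, and this order is optimal for
$\delta\le1/8$. If the logarithmic dimension is kept, then the conclusion holds
for vectors without large coordinates. The second proof takes about a page and
uses only the multinomial theorem, the exponential series and Markov's
inequality. It also gives a short proof of the sufficiency half of the tight
feature hashing bound of Freksen, Kamma and Larsen.
\end{abstract}

\begin{keyword}
dimensionality reduction \sep random projection \sep feature hashing \sep
sampling without replacement
\end{keyword}

\end{frontmatter}

\section{Introduction}

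Many learning algorithms use their input only through Euclidean distances, and
they run faster when the data have fewer features. Random projection (RP)
exploits this by replacing a dataset $X\in\mathbb{R}^{m\times n}$ with $XR^\top$,
where $R$ is a random $d\times n$ matrix. The lemma of Johnson and Lindenstrauss
\cite{JL} shows that, for a suitable $R$, $d=O(\epsilon^{-2}\log(1/\delta))$ rows
preserve a given distance up to $1\pm\epsilon$ with probability above $1-\delta$.

The cost of forming $XR^\top$ grows with the number of nonzeros in a column of
$R$. Kane and Nelson \cite{KN} reach the dimension above with
$O(\epsilon^{-1}\log(1/\delta))$ nonzeros per column, and Nelson and Nguyen
\cite{NN} show that this is nearly necessary. The sparse embedding (SE), also
called CountSketch \cite{CCF} or feature hashing \cite{WDLSA}, has a single
nonzero per column. A second moment computation shows that
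$O(\epsilon^{-2}\delta^{-1})$ rows suffice for it \cite{TZ}. For smaller $d$,
Freksen, Kamma and Larsen \cite{FKL} determine up to constants how small
$\|\bx\|_\infty/\|\bx\|_2$ must be for the SE to preserve $\|\bx\|_2$. Their proof
counts edge-labelled Eulerian multigraphs. Jagadeesan \cite{Jag} extends the
result to several nonzeros per column, using moment inequalities of Lata{\l}a
and adaptations of them. Explicit bounds are given in \cite{STT}.

Chen, Zhou and Ma \cite{CZM} modify the SE by drawing the positions of the
nonzeros without replacement. They state that the resulting S-SSE matrix has
more even rows than the SE, and that it attains the Johnson--Lindenstrauss
dimension for every vector. The first statement is true. The second, which is
their main theorem, is false. We therefore do not give a simpler proof of that
theorem as stated. We refute it and give short proofs of the statements that
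replace it, which are listed in Table~\ref{tab:summary}.

\begin{table}[t]
\centering
\caption{Guarantees with one nonzero per column. ``Flat'' means that
$\|\bx\|_\infty/\|\bx\|_2$ obeys a bound of the form \eqref{eq:flat}.}
\label{tab:summary}
\vskip 0.1in
\begin{footnotesize}
\begin{tabular}{|c|c|c|c|c|}
\hline
Source&Matrix&Vectors&Dimension&Argument\\
\hline
\cite{TZ}&SE&all&$O(\epsilon^{-2}\delta^{-1})$&second moment\\
\cite{FKL}&SE&flat&$O(\epsilon^{-2}\log(1/\delta))$&Eulerian graphs\\
\cite{Jag}&SE&flat&$O(\epsilon^{-2}\log(1/\delta))$&moment inequalities\\
\cite{CZM}&S-SSE&all&$O(\epsilon^{-2}\log(1/\delta))$&(false)\\
\hline
Theorem~\ref{thm:all}&S-SSE&all&$O(\epsilon^{-2}\delta^{-1})$&second moment\\
Theorem~\ref{thm:flat}&S-SSE, SE&flat&$O(\epsilon^{-2}\log(1/\delta))$&direct expansion\\
\hline
\end{tabular}
\end{footnotesize}
\end{table}

Our contributions are the following.
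\begin{itemize}
\item We refute the distance preservation theorem of \cite{CZM} and locate the
error in its proof.
\item We determine the order of the dimension that the S-SSE needs for arbitrary
vectors. These arguments adapt known ones for the SE.
\item We prove the dimension claimed in \cite{CZM} for flat vectors. This proof
is our main simplification. It covers the SE too, where it recovers the
sufficient condition of \cite{FKL} without graph enumeration and without any
quoted moment inequality.
\item We prove the stability theorem of \cite{CZM} in full from one covariance.
\end{itemize}

Section~2 fixes notation, and Sections~3 and~4 describe the two matrices.
Section~5 contains the theorems, none of whose proofs relies on a cited result.
Section~6 works out a numerical example, and Section~7 concludes.

\section{Preliminaries}

\subsection{Notations}

Throughout, $n\ge2$ and $0<\epsilon,\delta<1/2$. We write $[n]=\{1,\ldots,n\}$,
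and $\be_1,\ldots,\be_n$ is the standard basis of $\mathbb{R}^n$. The Euclidean
norm is $\|\bx\|_2$, and $\|\bx\|_\infty=\max_i|x_i|$. The symbols $\log$ and
$\ln$ denote logarithms to the bases $2$ and $e$. We use the bound
$v^v/v!\le e^v$, which holds because its left side is one term of the series
for $e^v$.

\subsection{Theoretical basis of random projections}

By linearity, preserving the distance between two points means preserving the
length of their difference.

\begin{definite}
A random matrix $R\in\mathbb{R}^{d\times n}$ \emph{$(\epsilon,\delta)$-preserves}
a vector $\bx\in\mathbb{R}^n$ if
\begin{equation}\label{eq:JL}
\PP\big((1-\epsilon)\|\bx\|_2\le\|R\bx\|_2\le(1+\epsilon)\|\bx\|_2\big)>1-\delta.
\end{equation}
The complement of the event in \eqref{eq:JL} is called \emph{failure}.
\end{definite}

For a unit vector $\bx$, put $W=\|R\bx\|_2^2-1$. Squaring the inequalities in
\eqref{eq:JL} shows that
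\begin{equation}\label{eq:fail}
\text{failure implies}\quad |W|>2\epsilon-\epsilon^2>\tfrac32\epsilon .
\end{equation}

\section{Sparse embedding}

Both matrices in this paper are built from random \emph{labels}
$h(1),\ldots,h(n)\in[d]$ and from uniform signs
$\sigma_1,\ldots,\sigma_n\in\{+1,-1\}$. The signs are independent of one another
and of $h$. Let $\eta_{ti}$ be the indicator of the event $h(i)=t$, and set
$R_{ti}=\eta_{ti}\sigma_i$. For a unit vector $\bx$,
\begin{equation}\label{eq:W}
W=\sum_{t=1}^dW_t,\qquad
W_t=\sum_{i\ne j}\eta_{ti}\eta_{tj}\sigma_i\sigma_jx_ix_j ,
\end{equation}
where the last sum is over ordered pairs. Columns $i\neq j$ \emph{collide} if
$h(i)=h(j)$. The SE matrix is the case in which the labels are independent and
uniform.

\section{Stable sparse subspace embedding}

The S-SSE draws its labels from an urn, as shown in Algorithm~\ref{alg:sse}. If
$d\ge n$, then all labels are distinct and $R$ is an isometry.

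\begin{algorithm}[ht]
\caption{S-SSE \cite[Algorithm 2]{CZM}, with $d$ as a parameter}
\label{alg:sse}
\begin{algorithmic}[1]
\REQUIRE Dimensions $n$ and $d$.
\ENSURE A matrix $R\in\{0,+1,-1\}^{d\times n}$.
\STATE Put $r=\lceil n/d\rceil$. Fill an urn with $N=rd$ balls, $r$ for each
label in $[d]$.
\STATE Draw $n$ balls without replacement, and call their labels
$h(1),\ldots,h(n)$.
\STATE Draw the signs $\sigma_i$ and return $R=(\eta_{ti}\sigma_i)$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:urn}
The labels of the S-SSE have the following properties.
\begin{enumerate}
\item[(a)] Two given columns collide with probability $p=(r-1)/(N-1)\le1/d$. If
$d<n$, then $p>1/(2d)$.
\item[(b)] Any $v$ distinct columns receive prescribed labels with probability at
most $(e/d)^v$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Once a ball is drawn, $r-1$ of the other $N-1$ balls share its label, and
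$d(r-1)\le N-1$. If $d<n$, then $r\ge2$ and $p>(r-1)/(rd)\ge1/(2d)$.

(b) The $v$ columns receive one of
$v!\binom Nv\ge(v/e)^v(N/v)^v=(N/e)^v$ equally likely sequences of balls. At most
$r^v$ of these sequences carry the prescribed labels.
\end{proof}

\emph{\textbf{Remark 1}}. It is stated in \cite{CZM} that each row has
$\lfloor n/d\rfloor$ or $\lceil n/d\rceil$ nonzeros. The algorithm guarantees this
when $d$ divides $n$, but not in general. For $n=4$ and $d=3$ it can draw the
labels $1,1,2,2$. We analyse the algorithm as written, and Remark~7 treats the
variant in which the row counts are enforced.

\section{Properties of the S-SSE}

We consider in turn the two properties asserted in \cite{CZM}.

\subsection{Stability of matrix}

Fix a row $t$. Let $\mathbf Y$ be its number of nonzeros in the S-SSE matrix, and
let $\mathbf Z$ be the same number for the SE matrix. The following is
\cite[Theorem 5.1]{CZM}, whose original proof assumes the row counts discussed
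in Remark~1.

\begin{thm}\label{thm:stable}
$\EE(\mathbf Y)=\EE(\mathbf Z)$ and $Var(\mathbf Y)\le Var(\mathbf Z)$.
\end{thm}

\begin{proof}
In both models the count is $\sum_i\eta_{ti}$, a sum of $n$ indicators of mean
$1/d$. Two distinct indicators have covariance $0$ in the SE. In the S-SSE their
covariance is $p/d-1/d^2\le0$, by symmetry among the rows.
\end{proof}

\subsection{Preservation of Euclidean distances}

With its quantifiers written out, the main theorem of \cite{CZM} reads as
follows.

\begin{claim}[{\cite[Theorem 5.3]{CZM}}]\label{claim}
There is an absolute constant $C$ such that, for all $n$, $\epsilon$ and
$\delta$, the S-SSE matrix with some number $d\le C\epsilon^{-2}\log(1/\delta)$
of rows $(\epsilon,\delta)$-preserves every $\bx\in\mathbb{R}^n$.
\end{claim}

\begin{thm}\label{thm:false}
If $d<n$ and the S-SSE matrix $(\epsilon,\delta)$-preserves $\be_1+\be_2$, then
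$d>1/(4\delta)$. In particular, Claim~\ref{claim} is false.
\end{thm}

\begin{proof}
If the first two columns collide and have opposite signs, then
$R(\be_1+\be_2)=0$. Hence $\delta>p/2>1/(4d)$. Now take $\epsilon=1/4$,
$\delta=2^{-s}$ and any $n\ge2^s$. Then $d>2^{s-2}$ is necessary, whereas the
claim gives $d\le16Cs$. These bounds are incompatible for large $s$.
\end{proof}

\emph{\textbf{Remark 2}}. The proof in \cite{CZM} applies the Hanson--Wright
inequality to a matrix $A$, using the estimates $\|A\|_F\le1$ and $\|A\|_2\le1$.
Neither estimate involves $d$. The dimension appears only in the last step, where
the universal constant of that inequality is set equal to $C_1/d$. This step is
invalid, since the constant cannot be chosen.

To correct the claim, one must raise the dimension or restrict the vectors. We
first keep all vectors.

\begin{thm}\label{thm:all}
Let $R$ be the S-SSE matrix.
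\begin{enumerate}
\item[(i)] If $d\ge\min\{n,\epsilon^{-2}\delta^{-1}\}$, then $R$
$(\epsilon,\delta)$-preserves every $\bx\in\mathbb{R}^n$.
\item[(ii)] If $\delta\le1/8$ and $R$ $(\epsilon,\delta)$-preserves every
$\bx\in\mathbb{R}^n$, then $d\ge\min\{n,\epsilon^{-2}\delta^{-1}/192\}$.
\end{enumerate}
\end{thm}

\begin{proof}
Both parts are immediate for $d\ge n$, so let $d<n$.

(i) We may assume $\|\bx\|_2=1$. The products $\sigma_i\sigma_j$ with $i<j$ are
orthonormal and independent of $h$, so \eqref{eq:W} gives
\begin{equation}\label{eq:var}
\EE(W^2)=4p\sum_{i<j}x_i^2x_j^2\le\frac2d .
\end{equation}
By \eqref{eq:fail} and Chebyshev's inequality, failure has probability at most
$8/(9\epsilon^2d)<\delta$.

(ii) For $\epsilon\ge1/4$, Theorem~\ref{thm:false} gives
$d>1/(4\delta)\ge1/(64\epsilon^2\delta)$. For $\epsilon<1/4$, take
$k=\min\{n,\lceil1/(2\epsilon)\rceil\}$ and $\bx=\be_1+\cdots+\be_k$. Then
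\[
\|R\bx\|_2^2-k=2\sum_{i<j\le k,\ h(i)=h(j)}\sigma_i\sigma_j
\]
is an even integer. Since $k\epsilon(2+\epsilon)<\frac34\cdot\frac94<2$, failure
occurs whenever this integer is nonzero.

Let $B$ be the event that two of the first $k$ columns collide. Fix labels for
which $B$ holds, a colliding pair $i<j\le k$, and all signs except $\sigma_i$
and $\sigma_j$. The integer then has the form
$2\sigma_i\sigma_j+\alpha\sigma_i+\beta\sigma_j+\gamma$, which is nonzero for at
least one of the four sign choices. Therefore $\PP(B)<4\delta\le1/2$. By the
pigeonhole principle this forces $k\le d<n$, so
$k=\lceil1/(2\epsilon)\rceil\ge3$.

Given that the first $j$ labels are distinct, where $1\le j<k$, the next label
repeats one of them with probability $j(r-1)/(N-j)\ge jp$. Using
$e^{-2y}\le1-y$ for $0\le y\le1/2$, we obtain
\[
e^{-8\delta}\le1-4\delta<1-\PP(B)\le e^{-pk(k-1)/2}.
\]
Since $p>1/(2d)$ and $k(k-1)/2\ge k^2/3\ge1/(12\epsilon^2)$, it follows that
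$8\delta>1/(24\epsilon^2d)$.
\end{proof}

\emph{\textbf{Remark 3}}. Part (i) is the standard argument for the SE \cite{TZ}.
When $d$ divides $n$, the variance in \eqref{eq:var} was computed by Li and Li
\cite{OPORP}. Vectors with a few equal coordinates are the known hard inputs for
hashing matrices \cite{KN,FKL}. For a lower bound of order
$\epsilon^{-2}\delta^{-1}$ on general embeddings with one nonzero per column,
see Li and Liu \cite{LL}.

We now keep the claimed dimension and restrict the vectors.

\begin{thm}\label{thm:flat}
Let $R$ be the S-SSE matrix or the SE matrix. Let $l$ be the least even integer
with $l\ge\log(1/\delta)$, and suppose that $d=40000\,Ml/\epsilon^2$ for a real
number $M>1$. Then $R$ $(\epsilon,\delta)$-preserves every $\bx\ne0$ with
\begin{equation}\label{eq:flat}
\frac{\|\bx\|_\infty}{\|\bx\|_2}\le\frac{\sqrt\epsilon}{8}
\min\left\{\frac{\ln(M/\epsilon)}{l},\ \sqrt{\frac{\ln M}{l}}\right\}.
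\end{equation}
\end{thm}

\begin{proof}
Assume $\|\bx\|_2=1$ and put $\nu=\|\bx\|_\infty$. We estimate $\EE(W^l)$.

Expand a product $\prod_tW_t^{k_t}$ using \eqref{eq:W}. A term of the expansion
assigns to each row $t$ a list of $2k_t$ column indices. Let $V_t$ be the set of
indices in that list. The term vanishes unless the sets $V_t$ are disjoint,
because a column has only one label. Its mean vanishes unless every index occurs
an even number of times, because of the signs. Each remaining term has
$2\le|V_t|\le k_t$ whenever $k_t>0$. By Lemma~\ref{lem:urn}(b), which plainly
holds for the SE as well, its mean is at most
\[
\prod_{t=1}^d\Big[(e/d)^{|V_t|}\,\nu^{2(k_t-|V_t|)}\prod_{i\in V_t}x_i^2\Big].
\]
We add these bounds, ignoring disjointness. A set of size $v$ supports at most
$v^{2k}$ lists of length $2k$, and
$\sum_{|V|=v}\prod_{i\in V}x_i^2\le\|\bx\|_2^{2v}/v!=1/v!$. Hence
\[
\EE\Big(\prod_tW_t^{k_t}\Big)\le\prod_t\mu_{k_t},\qquad
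\mu_k=\sum_{v=2}^k\Big(\frac ed\Big)^v\nu^{2(k-v)}\frac{v^{2k}}{v!}
\quad(k\ge2),
\]
with $\mu_0=1$ and $\mu_1=0$. Put $\lambda=4l/\epsilon$ and
$T=\sum_{k=2}^l\lambda^k\mu_k/k!$. The multinomial theorem gives
\begin{equation}\label{eq:moment}
\frac{\lambda^l\,\EE(W^l)}{l!}
\le\sum_{k_1+\cdots+k_d=l}\ \prod_{t=1}^d\frac{\lambda^{k_t}\mu_{k_t}}{k_t!}
\le(1+T)^d\le e^{dT}.
\end{equation}

It remains to bound $T$. Write $k=v+j$, and use $k!\ge v!\,j!$ and
$v^v/v!\le e^v$. This gives
\begin{equation}\label{eq:T}
T\le\sum_{v\ge2}a^v\sum_{j=0}^l\frac{(bv^2)^j}{j!},\qquad
a=\frac{e^3\lambda}{d}=\frac{e^3\epsilon}{10^4M},\quad b=\lambda\nu^2 .
\end{equation}
Here $a\le\min\{\epsilon/M,1/16\}$, and the two conditions in \eqref{eq:flat}
yield
\[
b\le\tfrac1{16}\ln M,\qquad
2\sqrt{lb}\le\tfrac12\ln(M/\epsilon)\le\tfrac12\ln(1/a).
\]
For $v\in\{2,3\}$, the inner sum in \eqref{eq:T} is at most $e^{9b}\le M$. For
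$v\ge4$, we use $j!\le l^j$ to get
\[
\sum_{j=0}^l\frac{(bv^2)^j}{j!}
\le\sum_{j=0}^l\bigg(\frac{(v\sqrt{lb})^j}{j!}\bigg)^2
\le e^{2v\sqrt{lb}}\le a^{-v/2}.
\]
Thus $T\le(a^2+a^3)M+\sum_{v\ge4}a^{v/2}\le3a^2M$, and so
$dT\le12e^6l/10^4<l/2$. By Markov's inequality, \eqref{eq:moment} and
$l!\le l^l$,
\[
\PP(|W|\ge\epsilon)\le\frac{l!\,e^{l/2}}{(\lambda\epsilon)^l}
\le\Big(\frac{\sqrt e}{4}\Big)^l<2^{-l}\le\delta .
\]
The theorem now follows from \eqref{eq:fail}.
\end{proof}

\emph{\textbf{Remark 4}}. Take $d=\lceil120000\,l/\epsilon^2\rceil$, so that
$M\ge3$. Since $l\le3\log(1/\delta)$, this is the dimension
$O(\epsilon^{-2}\log(1/\delta))$ of Claim~\ref{claim}. Condition \eqref{eq:flat}
then holds whenever $\|\bx\|_\infty\le\sqrt\epsilon\,\|\bx\|_2/(8l)$. We have not
optimized the constants.

\emph{\textbf{Remark 5}}. Put $L=\log(1/\delta)$. For the SE with
$C\epsilon^{-2}L\le d<2\epsilon^{-2}\delta^{-1}$, where $C$ is an absolute
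constant, \cite[Theorem 2]{FKL} states that the largest bound on
$\|\bx\|_\infty/\|\bx\|_2$ that ensures $\PP(|W|\ge\epsilon)\le\delta$ is
\[
\Theta\left(\sqrt\epsilon\,\min\left\{\frac{\log(\epsilon d/L)}{L},\
\sqrt{\frac{\log(\epsilon^2d/L)}{L}}\right\}\right).
\]
For $M\ge3$ this is the order of the right side of \eqref{eq:flat}, so our proof
recovers the sufficiency half of that theorem, with both of its branches. We do
not reprove the necessity half. It does carry over to the S-SSE, because for
fixed $d$ any fixed number of labels become independent as $n\to\infty$. A vector
on which the SE fails with probability above $\delta$ therefore also defeats the
S-SSE once it is padded with enough zeros.

\emph{\textbf{Remark 6}}. The row-by-row expansion, with monomials grouped by
their number of distinct indices, follows Kane and Nelson \cite{KN}. Bounding a
moment of a sum by a product, as in \eqref{eq:moment}, is in the spirit of
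Lata{\l}a \cite{Lat}, whose inequality is applied to the rows in \cite{Jag}. The
proofs in \cite{FKL,Jag} first obtain sharp moment estimates in several parameter
regimes. The saving here is that no such estimates are needed. The crude count
$v^{2k}$ suffices, and the two branches of \eqref{eq:flat} come from two bounds
on the same truncated exponential series.

\emph{\textbf{Remark 7}}. Suppose instead that $d<n$ and that $h$ is uniform
among the maps with $\lfloor n/d\rfloor$ or $\lceil n/d\rceil$ columns in every
row. This agrees with Algorithm~\ref{alg:sse} when $d$ divides $n$. Taking
$n=(2^s)!$ in Theorem~\ref{thm:false} thus refutes Claim~\ref{claim} for this
variant too. Its collision probability is at most $(r-1)/(n-1)\le1/d$, so
Theorems~\ref{thm:stable} and~\ref{thm:all}(i) hold with the same proofs. The
bound in Lemma~\ref{lem:urn}(b) becomes $(er/n)^v\le(2e/d)^v$. Hence
Theorem~\ref{thm:flat} holds with $160000$ in place of $40000$, on taking
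$a=2e^3\lambda/d$ in its proof.

\section{Numerical example}

The quantities above can be evaluated exactly, so no simulation is needed. Take
$n=1000$ and $d=100$, one of the settings tested in \cite{CZM}. Then $p=1/111$,
and the S-SSE maps $\be_1+\be_2$ to zero with probability $1/222$. The synthetic
vectors used in that test are dense and do not exhibit this kind of failure.

Our results are consistent with the advantage over the SE observed in
\cite{CZM}. The identity in \eqref{eq:var} holds for the SE with $1/d$ in place
of $p$. For every vector, passing from the SE to the S-SSE therefore multiplies
$\EE(W^2)$ by $pd=(N-d)/(N-1)$. This factor is $100/111$ in the setting above,
and $160/239$ for $n=200$ and $d=80$.

\section{Conclusion}

Sampling labels without replacement evens out the rows of a sparse embedding and
lowers the variance of the squared length. It does not give the
Johnson--Lindenstrauss dimension for all vectors, because a single collision can
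destroy a sparse vector. For $\delta\le1/8$ the correct dimension has order
$\min\{n,\epsilon^{-2}\delta^{-1}\}$, while for flat vectors the logarithmic
dimension follows from a direct expansion. Two questions are not settled here.
How far can the constants in Theorem~\ref{thm:flat} be reduced by an equally
short argument? How much can condition \eqref{eq:flat} be relaxed for the S-SSE
when $d$ is comparable to $n$?

\end{document}
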